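# On Cross Validation in Factor Models with Fat Tails: Selection, Imputation, and Two Moment Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fat the error tails can be before the cross validation method of Su, Miao and Jin (2019) breaks down. For i.i.d. errors there are two thresholds. The method selects the number of factors consistently whenever the errors have a finite variance, with no condition on the sample singular vectors, and it fails for $t(2)$ errors. Imputation survives longer. If the candidate rank may grow, the cross-validated principal component fit consistently recovers the common component at the held-out and missing entries whenever some moment of order above 4/3 is finite. No trimming, robust loss or knowledge of the tails is needed: a diverging number of spurious factors absorbs the outliers. The exponent 4/3 is sharp. Below it, L-shaped triples of outliers force large errors at held-out entries, and cross validation chooses a rank that misses the factors.

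**JEL Classification:** C23, C38, C55

**Key Words:** Cross validation; Factor models; Infinite variance; Matrix completion; Principal component analysis

## 1 Introduction

Holding out scattered entries of a data matrix to choose the number of principal components goes back to Wold (1978); see also Perry (2009) and Li, Levina and Zhu (2020). Su, Miao and Jin (2019, SMJ hereafter) develop this idea for large factor models. They replace the held-out entries by zeros, rescale, and score each truncated singular value decomposition (SVD) on those entries. Their consistency proof requires four moments of the errors. It also assumes that the surplus sample singular vectors are spread out (their Assumption A.7).

Yet SMJ find in simulations that the method works well with $t(3)$ errors, for which its competitors do poorly. Their argument cannot explain this. Without a fourth moment, the leading singular values of a noise matrix come from its largest entries, and the singular vectors concentrate on those entries (Soshnikov, 2004; Auffinger, Ben Arous and Péché, 2009).

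The literature on fat tails changes the estimator. Barigozzi, Cho and Maeng (2026) truncate the data and require slightly more than two moments. Cen, Yan and Cho (2026) need no moments in elliptical models, and Chen, Dolado and Gonzalo (2021) use a quantile loss. In matrix completion, Minsker (2018) and Wang and Fan (2022) reach a finite variance by robustification, while Keshavan, Montanari and Oh (2010) trim rows and columns that create spurious singular values. Theory for overestimated factor numbers (Barigozzi and Cho, 2020; Liao et al., 2026) enforces delocalized surplus components, or proves delocalization under light tails. Outliers are known to inflate the estimated number of factors, and this is treated as a defect (Bai and Ng, 2017).

In this paper we leave the SMJ procedure unchanged and determine what it can withstand. Let both dimensions of the panel be of order $n$, and let the errors have a power tail with index $\alpha$. Our results give three regimes.

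| Tail index | Largest candidate rank | Behavior of cross validation |
|---|---|---|
| $\alpha>2$ | fixed | selects the true number of factors |
| $4/3<\alpha<2$ | at least $n^{2/3}$ | selects at least $cn^{2-\alpha}$ factors and imputes consistently |
| $1<\alpha<4/3$ | any $o(n)$ | imputes inconsistently |

The first row removes both the fourth moment and the singular vector assumption. In the second row every fit of fixed rank is inconsistent, including the fit of the true rank, so overestimation is necessary. We know of no earlier consistency result for an ordinary truncated SVD when the largest errors exceed all singular values of the common component, nor of an earlier appearance of the threshold 4/3 in this problem.

Section 2 sets up the model. Sections 3 and 4 study selection and imputation, and Section 5 concludes. All proofs are in the Appendix.

NOTATION. For a matrix $A$, we write $\|A\|$, $\|A\|_{\rm sp}$, $\|A\|_*$ and $|A|_1$ for the Frobenius, spectral, nuclear and entrywise $\ell_1$ norms. Its $r$th singular value is $\sigma_r(A)$, its Moore–Penrose inverse is $A^+$, and $P_A$ projects onto its column space. The Hadamard product is $\circ$, and $\langle A,B\rangle={\rm tr}(A'B)$. Positive constants $c$ and $M$ may change between occurrences and may depend on the error law. We abbreviate "with probability approaching one" as w.p.a.1, and write $a\lesssim b$ if $a=O_P(b\log^K n)$ for some fixed $K$.

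## 2 Factor Models with Fat-Tailed Errors

### 2.1 The cross validation method

Consider the $T\times N$ panel
$$X=C+\varepsilon,\qquad C=F\Lambda',$$
where $F$ and $\Lambda$ have $R_0$ columns, with rows $F_t'$ and $\lambda_i'$. The cells are labeled independently of each other and of $X$. A cell is a training cell with probability $p>0$, a validation cell with probability $\bar p>0$, and missing otherwise. The probabilities are fixed and $p$ is known. A complete panel has $p+\bar p=1$. Let $G$ and $\bar G$ be the indicator matrices of the training and validation cells.

Take the SVD $Y\equiv p^{-1}G\circ X=\sum_r\sigma_ru_rv_r'$, with $\sigma_1\ge\sigma_2\ge\cdots$. The non-iterated SMJ estimator is
$$\tilde C_R=\sum_{r\le R}\sigma_ru_rv_r',\qquad CV(R)=\|\bar G\circ(X-\tilde C_R)\|^2,\qquad \tilde R\in\arg\min_{0\le R\le R_{\max}}CV(R).$$
We measure the imputation error by
$$L_2(R)=\frac{\|\bar G\circ(\tilde C_R-C)\|^2}{NT},\qquad L_1(R)=\frac{|(1-G)\circ(\tilde C_R-C)|_1}{NT}.$$
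The second loss covers the missing cells as well as the validation cells.

### 2.2 Assumptions

Put $n=N$ and let $n\to\infty$.

**Assumption 1** (i) $c\le T/N\le M$, and $R_0\ge1$ is fixed.

(ii) $F$ and $\Lambda$ are nonrandom, with $\|F_t\|\le M$ and $c\le\|\lambda_i\|\le M$.

(iii) The eigenvalues of $F'F/T$ and $\Lambda'\Lambda/N$ are at least $c$.

**Assumption 2** The $\varepsilon_{ti}$ are i.i.d. draws from a fixed nondegenerate law with mean zero.

SMJ allow dependent errors and unbounded factors. We give up this generality to isolate the effect of the tails. The errors need not be symmetric or have a density. The lower bound on $\|\lambda_i\|$ is used only in Theorem 3.1.

We say that the errors have *tail index* $\alpha$ if $x^\alpha P(|\varepsilon_{ti}|>x)$ has a finite positive limit as $x\to\infty$. The $t(\alpha)$ distribution is an example.

## 3 Determining the Number of Factors

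Our first theorem shows that two moments suffice for selection.

**Theorem 3.1** *Suppose Assumptions 1–2 hold, $E\varepsilon_{ti}^2<\infty$, and $R_{\max}\ge R_0$ is fixed. Then there is $c>0$ such that w.p.a.1*
$$CV(R)-CV(R_0)\ge cn\quad\text{for all }R\le R_{\max},\ R\ne R_0.$$
*In particular, $P(\tilde R=R_0)\to1$.*

**Remark 1 (The role of the zeros)** The margin has order $n$ whether or not the surplus components are localized. A component that is spread out adds noise to most validation cells. A component concentrated on an outlier reproduces the outlier's column of $Y$, including the inserted zeros. It therefore predicts zero at order $n$ validation cells where the common component is not zero. The proof shows that one of these two costs is always incurred.

The next theorem shows that having all moments of order below two is not enough.

**Theorem 3.2** *Suppose Assumptions 1–2 hold, the errors have tail index 2, and $R_{\max}>R_0$ is fixed. Then $\liminf P(\tilde R\ne R_0)>0$.*

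## 4 Imputation without a Second Moment

### 4.1 Consistency above 4/3

We now let $R_{\max}$ grow. The following theorem is our main result.

**Theorem 4.1** *Suppose Assumptions 1–2 hold and $E|\varepsilon_{ti}|^\alpha<\infty$ for some $\alpha\in(4/3,2]$. Let $n^{2/3}\le R_{\max}\le N\wedge T$, and put*
$$r_n=n^{1-\alpha}+n^{4-3\alpha}+R_{\max}n^{4/\alpha-4}.$$
*Then $L_2(\tilde R)\lesssim r_n$ and $L_1(\tilde R)\lesssim r_n^{1/2}$. In particular, both losses tend to zero in probability.*

One may thus search over all ranks. If $R_{\max}$ has order $n^{2/3}$, the third term of $r_n$ is at most of the order of the first.

### 4.2 Sharpness

**Theorem 4.2** *Suppose Assumptions 1–2 hold and the errors have tail index $\alpha\in(1,2)$. Then there is $c>0$ such that the following hold w.p.a.1.*

*(i) If $\alpha\ge4/3$, then $L_1(R)\wedge L_2(R)\ge c$ for all $R\le cn^{2-\alpha}$.*

*(ii) If $\alpha<4/3$ and $R_{\max}=o(n)$, then $L_2(R)\ge c$ for all $R\le R_{\max}$, and $L_1(\tilde R)\ge c$.*

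For $4/3<\alpha<2$ and $R_{\max}\ge n^{2/3}$, Theorems 4.1 and 4.2(i) together give $\tilde R\ge cn^{2-\alpha}$ w.p.a.1.

**Remark 2 (The source of 4/3)** The singular values of $C$ have order $n$. To reach them, the SVD must first fit the roughly $n^{2-\alpha}$ errors that exceed this level. Each such error spoils one row and one column, which is negligible for any $\alpha>1$. Two outliers in one row form a rank-one matrix and do no more harm.

Three outliers in an L shape are different. The rank-one truncation of
$$x\begin{pmatrix}1&1\\0&1\end{pmatrix}$$
puts $x/\sqrt5$ in the empty corner. At scale $x\asymp n$ there are about $n^{4-3\alpha}$ such triples. Each one that is cut by the truncation and has a validation corner adds a constant to $L_2$.

The difficulty in proving Theorem 4.1 is that the SVD is cut inside a dense cloud of outlying singular values. Nearly tied outliers can interact through the rest of the panel, and no spectral gap is available to control them.

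## 5 Conclusion

The moment threshold of SMJ cross validation is two for counting factors and 4/3 for imputing the common component. Between these thresholds, a very large selected rank is what makes the imputation work.

We have not settled the boundary $\alpha=4/3$, or ranks proportional to $n$ in Theorem 4.2(ii). Selection with a growing $R_{\max}$, the EM-iterated criterion, and dependent errors also remain to be studied.

# APPENDIX

## A Preliminary results

We use four published results. Rectangular matrices are covered in (T1) and (T2) by embedding them in square ones.

**(T1)** (Yin, Bai and Krishnaiah, 1988.) An $m\times m$ matrix with i.i.d. entries from a fixed bounded centered law of variance $v$ has spectral norm $(2\sqrt v+o_P(1))\sqrt m$.

**(T2)** (Rebrova and Vershynin, 2018, Theorem 1.1.) Consider an $m\times m$ matrix with i.i.d. centered entries of unit variance, and let $0<\eta\le1/6$. With probability at least $1-7e^{-\eta m/12}$, setting some $\eta m\times\eta m$ submatrix to zero leaves spectral norm at most $M\eta^{-1/2}\log(1/\eta)\sqrt m$, where $M$ is absolute.

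**(T3)** (Tropp, 2015, Theorems 5.1.1 and 6.1.1.) Let $A_k$ be independent matrices of dimensions $O(n)$ with $\|A_k\|_{\rm sp}\le b$. If they are positive semidefinite, then $E\|\sum A_k\|_{\rm sp}\le2\|\sum EA_k\|_{\rm sp}+Mb\log n$. If they are centered, then $E\|\sum A_k\|_{\rm sp}\le M(\sqrt{v\log n}+b\log n)$, where $v=\|\sum EA_kA_k'\|_{\rm sp}\vee\|\sum EA_k'A_k\|_{\rm sp}$.

**(T4)** (von Bahr and Esseen, 1965.) For independent centered $\xi_k$ and $1\le\alpha\le2$, $E|\sum\xi_k|^\alpha\le2\sum E|\xi_k|^\alpha$.

The matrix $Z=Y-C=p^{-1}\{C\circ(G-p)+G\circ\varepsilon\}$ has independent centered entries. Define
$$E_R=\tilde C_R-C,\qquad e_R=\|\bar G\circ E_R\|,\qquad \xi_R=\langle\bar G\circ E_R,\varepsilon\rangle/e_R,$$
with $0/0=0$. Then
$$CV(R)=e_R^2-2e_R\xi_R+\|\bar G\circ\varepsilon\|^2.\tag{A.1}$$
By (T1), w.p.a.1 and simultaneously for all vectors $a,b$,
$$\|(\bar G-\bar p)\circ ab'\|_{\rm sp}\le M\sqrt n\,\|a\|_\infty\|b\|_\infty.\tag{A.2}$$
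The same holds for $G-p$.

A *partition* is given by a set $\mathcal I$ of rows and a set $\mathcal J$ of columns. The subscript 1 refers to these sets, 2 to their complements, and a dot to all indices. Thus $Z_{21}$ has rows outside $\mathcal I$ and columns in $\mathcal J$.

A partition is *small* if $|\mathcal I|+|\mathcal J|\le\eta_nn$ for a given nonrandom sequence $\eta_n\to0$. By Assumption 1, there is $c_0>0$ such that small partitions satisfy $\sigma_{R_0}(C_{22})\ge c_0n$ for large $n$. Moreover, unit vectors in the column spaces of $F_2$ and $\Lambda_2$ have entries bounded by $Mn^{-1/2}$.

**Lemma A.1** *W.p.a.1 the following holds for all small partitions and all $R$. If $A=(\tilde C_R)_{22}$ satisfies $\sigma_{R_0}(A)\le c_0n/2$ and $\|A\|_*\le n^{7/5}$, then $|\bar G\circ E_R|_1\ge cn^2$ and $e_R\ge cn$.*

**Proof.** Apply Weyl's inequality to $P_{F_2}AP_{\Lambda_2}$ and $C_{22}$. It gives unit vectors $a,b$ in the two column spaces with $a'(A-C_{22})b\ge c_0n/2$. By (A.2),
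$$Mn^{-1}|\bar G\circ E_R|_1\ge\langle A-C_{22},\bar G_{22}\circ ab'\rangle\ge\bar pc_0n/2-Mn^{-1/2}\|A-C_{22}\|_*\ge cn.$$
The bound on $e_R$ follows from the Cauchy–Schwarz inequality. ■

**Lemma A.2** *Let $Y=C+Z$ be any matrices with $C=F\Lambda'$ of rank $R_0$. Put $\theta=\sigma_{R_0}(C)$ and $\zeta=\|P_FZ\|+\|ZP_\Lambda\|$. If $\|Z\|_{\rm sp}\le\theta/4$, then*

*(i) $\|P_Fu_r\|+\|P_\Lambda v_r\|\le2\zeta/\theta$ for $r>R_0$;*

*(ii) $\|E_{R_0}-P_FZ-(I-P_F)ZP_\Lambda\|\le M\zeta\|Z\|_{\rm sp}/\theta$, and hence $\|E_{R_0}\|\le M\zeta$.*

**Proof.** Write $D=Y-\tilde C_{R_0}=U\Sigma V'$, so that $\|\Sigma\|_{\rm sp}\le\|Z\|_{\rm sp}$. From $CV=P_F(U\Sigma-ZV)$ we get
$$\theta\|P_\Lambda V\|\le\|Z\|_{\rm sp}\|P_FU\|+\|P_FZ\|.$$
Adding the transposed inequality gives $\|P_FU\|+\|P_\Lambda V\|\le2\zeta/\theta$. This proves (i), and also $\|P_FD\|+\|DP_\Lambda\|\le2\zeta\|Z\|_{\rm sp}/\theta$.

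Since $E_{R_0}=Z-D$, only $(I-P_F)E_{R_0}(I-P_\Lambda)$ remains to be bounded. The matrix $\tilde C_{R_0}$ has rank $R_0$, and $\sigma_{R_0}(P_F\tilde C_{R_0}P_\Lambda)\ge\theta/2$. The corresponding Schur complement therefore vanishes, so the remaining block equals
$$(I-P_F)E_{R_0}P_\Lambda\,(P_F\tilde C_{R_0}P_\Lambda)^+\,P_FE_{R_0}(I-P_\Lambda).$$
Its norm is at most $2\|Z\|_{\rm sp}\cdot(2/\theta)\cdot2\zeta$. ■

Let $\mathcal B_\tau$ be the set of training cells with $|\varepsilon_{ti}|>\tau$. Let $Z^\tau$ be $Z$ with those errors set to zero. The rows and columns meeting $\mathcal B_\tau$ define the *$\tau$-partition*. For this partition, $Z_{2\cdot}$ and $Z_{\cdot2}$ are submatrices of $Z^\tau$.

**Lemma A.3** *Suppose $E|\varepsilon_{ti}|^\beta<\infty$ with $1<\beta\le2$. Then*

*(i) $\|Z^\tau\|_{\rm sp}=O_P(\tau\log n)$ for $\tau\ge n^{1/\beta}$;*

*(ii) $\sum_Ra_R\xi_R^2=O_P(n^{4/\beta-2}\sum_Ra_R)$ for nonrandom $a_R\ge0$;*

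*(iii) $e_{\tilde R}\le\min_{R\le R_{\max}}e_R+O_P(R_{\max}^{1/2}n^{2/\beta-1})$.*

**Proof.** (i) The entries of $Z^\tau$ are bounded by $M\tau$. They have variance at most $M\tau^{2-\beta}$ and mean $O(\tau^{1-\beta})$. Apply (T3) and $n\le\tau^\beta$.

(ii) W.p.a.1, truncation at $n^{2/\beta}$ changes no error. A truncated error has variance $O(n^{4/\beta-2})$ and mean $O(n^{2/\beta-2})$. The validation errors are i.i.d. given $Y$ and the labels. Hence the truncated version of $\xi_R$ has second moment $O(n^{4/\beta-2})$, uniformly in $R$. Apply Markov's inequality.

(iii) With $\xi=\max_{R\le R_{\max}}|\xi_R|$, (A.1) gives $(e_{\tilde R}-\xi)^2\le(e_R+\xi)^2$. Now use (ii). ■

## B Proofs of the results in Section 3

Theorem 3.1 requires two more lemmas.

**Lemma B.1** *Suppose $E\varepsilon_{ti}^2<\infty$. There is a constant $M$ such that:*

*(i) $\|Z\|_{\rm sp}=o_P(n)$, and w.p.a.1 some small partition satisfies*
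$$\|Z_{2\cdot}\|_{\rm sp}\vee\|Z_{\cdot2}\|_{\rm sp}\le M\sqrt n;\tag{B.1}$$

*(ii) $\zeta\le M\sqrt n$ w.p.a.1, and $\|P_FZP_\Lambda\|=O_P(1)$;*

*(iii) uniformly over small partitions, the parts of $P_FZ$ and $ZP_\Lambda$ outside block 22 have norm $o_P(\sqrt n)$.*

**Proof.** Fix a small $\eta>0$. Truncating $p^{-1}G\circ\varepsilon$ at a large constant and centering, write $Z=Z^a+Z^b$. Here $Z^b$ has i.i.d. centered entries of variance at most $\eta^2$. The entries of $Z^a$ are independent, centered and bounded, with a variance bound that does not depend on $\eta$.

By (T1) and (A.2), $\|Z^a\|_{\rm sp}\le M\sqrt n$ w.p.a.1, with $M$ independent of $\eta$. Also $E\|Z^b\|^2\le\eta^2NT$. Applying (T2) to $Z^b$ gives (B.1) with sets of size $O(\eta n)$ and a constant independent of $\eta$. Letting $\eta\to0$ slowly proves (i).

Let $a$ be a member of an orthonormal basis for the columns of $F$. The coordinates of $(Z^a)'a$ are independent, with variances at most $M$ and bounded fourth moments. This vector therefore has norm at most $M\sqrt n$ w.p.a.1. By Cauchy–Schwarz, its norm on sets of $o(n)$ coordinates is uniformly $o_P(\sqrt n)$.

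Since $E\|(Z^b)'a\|^2\le\eta^2N$ and $\eta$ is arbitrary, both statements hold for $Z'a$. Also $\|a_1\|=o(1)$ for small partitions. This handles $P_FZ=\sum_a aa'Z$, and $ZP_\Lambda$ is symmetric. Finally, $E\|P_FZP_\Lambda\|^2\le M$. ■

For a given partition, let $P$ project onto the orthogonal complement of the columns of $(F_2,Y_{21})$. Let $Q$ do the same for $(\Lambda_2,Y_{12}')$. Let $D_j$ select the rows $t\notin\mathcal I$ for which $(t,j)$ is a validation cell.

**Lemma B.2** *W.p.a.1, every small partition satisfying (B.1) also satisfies:*

*(i) $\|PZ_{22}y\|\ge c\sqrt n\|y\|$ for $y\in\ker Q$, and $\|QZ_{22}'x\|\ge c\sqrt n\|x\|$ for $x\in\ker P$;*

*(ii) $\|D_jZ_{21}y\|\ge c\sqrt n\|y\|$ for all $j\in\mathcal J$ and $y\in\mathbb R^{\mathcal J}$.*

**Proof.** We use the small-ball and net method of Litvak et al. (2005). Let $Z^*$ be an independent copy of $Z$, and fix a row $t$. The variables $d_i=Z_{ti}-Z^*_{ti}$ are independent and symmetric, and $P(|d_i|\ge c)\ge c$ by nondegeneracy.

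For a unit vector $y$, it follows that $\sum y_i^2d_i^2\ge c$ with probability at least $c$. Conditioning on the $|d_i|$ and applying the Paley–Zygmund inequality to the signs gives $P(|\sum y_id_i|>2c)\ge c$. Therefore
$$\sup_xP\Big(\Big|\sum_iZ_{ti}y_i-x\Big|\le c\Big)\le1-c.$$
By Hoeffding's inequality across rows, any fixed submatrix $A$ of $Z$ with at least a constant fraction of the rows satisfies
$$P(\|Ay-x\|\le c\sqrt n)\le e^{-cn}\tag{B.2}$$
for every fixed unit $y$ and fixed vector $x$. There are $e^{o(n)}$ small partitions, so it suffices to bound the failure probability for each by $e^{-cn}$.

(i) Condition on the cells outside block 22. This fixes $\ker P$ and $\ker Q$, which have dimension $o(n)$. Suppose (B.1) holds and the first inequality fails with a small constant $c_1$. Then $\|Z_{22}y-x\|<c_1\sqrt n$ for some unit $y\in\ker Q$ and some $x\in\ker P$ with $\|x\|\le M\sqrt n$.

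Replace $y$ and $x$ by points of nets with mesh $c_1/M$ and $c_1\sqrt n$. The nets have $e^{o(n)}$ points, and the new pair has distance below $3c_1\sqrt n$. Now apply (B.2). The second inequality is symmetric.

(ii) By Assumption 1 and Hoeffding's inequality, w.p.a.1 we have $\sum_t\bar G_{tj}C_{tj}^2\ge cn$ for every $j$. Condition on a column $j$ with this property. Then $D_j$ selects at least $cn$ rows. On these rows $Z_{tj}=-C_{tj}$, so column $j$ of $D_jZ_{21}$ has norm at least $c\sqrt n$.

Let $y$ be a unit vector, and let $y_{-j}$ omit its $j$th coordinate. If $\|y_{-j}\|$ is below a small constant, the claim follows from (B.1). For the remaining $y$, apply (B.2) to the other columns over a net with $e^{o(n)}$ points. Finally, take a union bound over $j$. ■

**Proof of Theorem 3.1.** Put $E=E_{R_0}$. Lemmas A.2 and B.1 give, w.p.a.1,
$$\|E\|\le M\sqrt n,\qquad \|E-P_FZ-ZP_\Lambda\|=o_P(\sqrt n),\qquad \|P_Fu_r\|+\|P_\Lambda v_r\|\le Mn^{-1/2}\tag{B.3}$$
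for $r>R_0$. If $R<R_0$, Lemma A.1 with the empty partition gives $e_R\ge cn$. The claim then follows from (A.1) and Lemma A.3(ii).

Now fix $R>R_0$. Write $\Delta=\tilde C_R-\tilde C_{R_0}=U\Sigma V'$ and $\rho=\|\bar G\circ\Delta\|$. Then
$$CV(R)-CV(R_0)=\rho^2+2\langle\bar G\circ\Delta,E\rangle-2\langle\bar G\circ\Delta,\varepsilon\rangle.\tag{B.4}$$
The last term is $O_P(\rho)$ by the conditional Chebyshev inequality. Below, $R_0<r\le R$.

*Step 1: choice of partition.* Start with the partition in Lemma B.1(i). By (B.3), $\|Cv_r\|\le M\sqrt n$. The equation $\sigma_ru_r=Cv_r+Zv_r$ and its transpose then give
$$\sigma_r\|u_{r,2}\|\vee\sigma_r\|v_{r,2}\|\le M\sqrt n.\tag{B.5}$$
Add to $\mathcal I$ and $\mathcal J$ the $O(n^{3/4})$ remaining coordinates at which some $\sigma_ru_r$ or $\sigma_rv_r$ exceeds $n^{1/8}$ in absolute value. Enlarge $\mathcal J$ if necessary so that $|\mathcal J|\ge R+R_0$. The partition stays small, and (B.1) and (B.5) still hold.

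By Lemma B.2(ii), $\sigma_R\ge\sigma_{R+R_0}(Z)\ge c\sqrt n$. Hence (A.2) and (B.5) yield
$$\|(\bar G_{22}-\bar p)\circ\Delta_{22}\|_{\rm sp}\le Mn^{1/4},\qquad\|\Delta_{22}\|_*\le M\sqrt n.\tag{B.6}$$
Also $Cv_r=\sigma_rP_Fu_r-P_FZv_r$ and $\sigma_r=o_P(n)$. By (B.3) and Lemma B.1,
$$\|Cv_r\|\le M\sqrt n\|v_{r,2}\|+o_P(\sqrt n).\tag{B.7}$$

*Step 2: $\rho\ge c\sqrt n$ when $\sigma_R>K\sqrt n$, for a large constant $K$.* By (B.5), $\|V_2\|\le M/K$. We have
$$\Delta_{21}=(Z_{21}V_1+Z_{22}V_2+C_{2\cdot}V)V_1'.$$
By (B.1) and (B.7), the last two terms have norm at most $M\sqrt n/K+o_P(\sqrt n)$. Applying Lemma B.2(ii) to each column of $V_1V_1'$ gives
$$\|\bar G_{21}\circ(Z_{21}V_1V_1')\|\ge c\sqrt n\,\|V_1V_1'\|\ge c\sqrt n/2.$$
The claim follows once $K$ is large. Fix such a $K$.

*Step 3: $\rho\ge c\sqrt n$ when $\sigma_R\le K\sqrt n$.* Put $\delta=\|\Delta_{22}\|/\sqrt n$. The definition of $P$ gives $PU_2\Sigma=PZ_{22}V_2$. Therefore
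$$\|PU_2\Sigma\|^2={\rm tr}(PZ_{22}\Delta_{22}')\le M\delta n,$$
and likewise $\|QV_2\Sigma\|^2\le M\delta n$.

Take $(u,v)=(u_R,v_R)$. We obtain $\|Qv_2\|\le M\sqrt\delta$ and $\|PZ_{22}v_2\|\le M\sqrt{\delta n}$. Applying Lemma B.2(i) to $(I-Q)v_2$ gives $\|v_2\|\le M\sqrt\delta$. By symmetry, $\|u_2\|\le M\sqrt\delta$. Lemma B.2(ii) and (B.7) now give
$$c\sqrt n\|v_1\|\le\|Z_{21}v_1\|\le\sigma_R\|u_2\|+\|Cv\|+\|Z_{22}v_2\|\le M\sqrt{\delta n}+o_P(\sqrt n).$$
Since $\|v_1\|+\|v_2\|\ge1$, we conclude that $\delta\ge c$. By (B.6), $\rho^2\ge\bar p\delta^2n-Mn^{3/4}\ge cn$.

*Step 4: the cross term.* By (B.3) and Lemma B.1(iii), the cells outside block 22 contribute $\rho\cdot o_P(\sqrt n)$ to $\langle\bar G\circ\Delta,E\rangle$. By (B.3) and (B.6), block 22 contributes
$$\bar p\,\langle\Delta_{22},(P_FZ+ZP_\Lambda)_{22}\rangle+o_P(n).$$
Let $\bar u_r$ be $u_r$ with its coordinates in $\mathcal I$ set to zero. Then $\|P_F\bar u_r\|\le\|P_Fu_r\|+M\sqrt{|\mathcal I|/n}=o_P(1)$. Hence, by (B.5),
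$$|\langle\Delta_{22},(P_FZ)_{22}\rangle|\le\sum_r\|P_F\bar u_r\|\,\|P_FZ\|\,\sigma_r\|v_{r,2}\|=o_P(n).$$
The term with $ZP_\Lambda$ is symmetric. Thus (B.4) equals $\rho^2(1+o_P(1))$, and $\rho^2\ge cn$ w.p.a.1. ■

**Proof of Theorem 3.2.** Fix a small $\delta$ and a large $K$. Consider the event that exactly one training error exceeds $\delta n$ in absolute value, and that this error exceeds $Kn$. Its probability is bounded away from zero.

Let $\tau=n/\log^3n$. Since $n^3\tau^{-4}\to0$, the cells of $\mathcal B_\tau$ lie in distinct rows and columns w.p.a.1. By Lemma A.3(i), on our event we may write $Y=C+B+Z^\circ$, where $B$ is supported on the one large training cell and $\|Z^\circ\|_{\rm sp}\le2\delta n/p$. Since $C+B$ has rank at most $R_0+1$,
$$e_{R_0+1}\le\|\tilde C_{R_0+1}-C-B\|\le M\delta n.$$

Partition at the row and column of that cell. Since $\sigma_1\ge Kn/2$,
$$\|(\sigma_1u_1v_1')_{22}\|_{\rm sp}\le\|Y_{2\cdot}\|_{\rm sp}\|Y_{\cdot2}\|_{\rm sp}/\sigma_1\le Mn/K.$$
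Thus $A=(\tilde C_{R_0})_{22}$ has $\sigma_{R_0}(A)\le Mn/K$ and $\|A\|_*\le Mn$. Lemma A.1 gives $e_{R_0}\ge cn$, with $c$ independent of $\delta$. Lemma A.3(iii) with $\beta=3/2$ gives $e_{\tilde R}\le M\delta n+o_P(n)$. For small $\delta$ this rules out $\tilde R=R_0$. ■

## C Proofs of the results in Section 4

The main step is to show that a good rank exists.

**Lemma C.1** *Under the conditions of Theorem 4.1, $\min_{R\le n^{2/3}}e_R\lesssim n\omega$, where $\omega^2=n^{1-\alpha}+n^{4-3\alpha}$.*

**Proof.** We cut the SVD at a random level and expand the resolvent around the separate clusters of outliers. The weighting in Step 4 follows the idea of relative perturbation bounds; see Jirak and Wahl (2020).

Put $\nu=n^{2-\alpha}$, so that $\omega^2=\nu/n+\nu^3/n^2$. This is bounded by a negative power of $n$.

*Step 1: the outliers.* Take $\tau=n/\log^3n$, $\mathcal B=\mathcal B_\tau$, and the $\tau$-partition. Then $|\mathcal B|\lesssim\nu$.

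View $\mathcal B$ as the edge set of a bipartite graph on rows and columns. The expected number of connected three-edge subgraphs is $O(n^4\tau^{-3\alpha})=o(1)$. So w.p.a.1 each component is one edge, or two edges with a common vertex. The number of two-edge components is $O_P(n^3\tau^{-2\alpha})\lesssim\nu^2/n$. Every cell whose row and column lie in the same component belongs to $\mathcal B$.

Condition on $\mathcal B$ and on the values of $Y$ there. The other entries remain independent and satisfy
$$E|Y_{ti}|^\alpha\le M,\qquad EY_{ti}^2\le M\nu,\qquad|EY_{ti}-C_{ti}|\le M\tau^{1-\alpha}.\tag{C.1}$$

Let
$$H=\begin{pmatrix}0&Y\\Y'&0\end{pmatrix},$$
and partition its indices into the vertices of $\mathcal B$ (block 1) and the rest (block 2). Let $h_x$ be column $x$ of $H_{21}$, and put $m_x=Eh_x$ and $a_x=h_x-m_x$. The $h_x$ are independent of each other and of $H_{22}$. By (C.1),
$$\|m_x\|^2\le Mn,\qquad Ea_xa_x'\preceq M\nu I,\qquad E\|h_x\|^2\le Mn\nu,\qquad\|H_{22}\|^2\lesssim n^2\nu.\tag{C.2}$$

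By Lemma A.3(i), $\|Z^\tau\|_{\rm sp}=o_P(n)$. The part of $C$ outside block 22 has squared norm $\lesssim n\nu$. Hence $\|H_{21}\|_{\rm sp}=o_P(n)$, and $\|H_{22}\|_{\rm sp}\le Mn$ w.p.a.1. With $s_0=c_0n/5$, w.p.a.1 $H_{22}$ has no eigenvalue with modulus in $[s_0/4,4s_0]$. Thus $\Gamma(z)=(z-H_{22})^{-1}$ satisfies
$$\|\Gamma(z)\|_{\rm sp}\le M/n\quad\text{for }s_0/2\le|z|\le3s_0.\tag{C.3}$$

Let $\hat C$ be the rank-$R_0$ truncation of $Y_{22}$, padded with zeros. Apply Lemma A.2 to block 22, where (C.1) gives $\zeta^2\lesssim n\nu+n^2\tau^{2-2\alpha}\lesssim n\nu$. We obtain
$$\|\hat C-C\|^2\lesssim n\nu\le n^2\omega^2.\tag{C.4}$$

*Step 2: a contour formula.* Draw $s$ uniformly from $[s_0,2s_0]$, independently of everything else. Let $R(s)$ count the singular values of $Y$ above $s$. By interlacing, $R(s)\le R_0+2|\mathcal B|\le n^{2/3}$ w.p.a.1.

Let $\Pi$ retain only the non-training cells of a $T\times N$ matrix, or of the row–column block of a matrix indexed like $H$. Note that $\Pi H=0$. Block inversion gives
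$$(z-H)^{-1}=\begin{pmatrix}0&0\\0&\Gamma\end{pmatrix}+J\Phi J',\qquad J=\begin{pmatrix}I\\\Gamma H_{21}\end{pmatrix},\qquad\Phi=(z-H_{11}-H_{12}\Gamma H_{21})^{-1},$$
where transposes are taken without conjugation.

Multiply by $z/(2\pi{\rm i})$ and integrate around $|z|=s$. On the left, the row–column block is $Y-\tilde C_{R(s)}$. The first term on the right gives the zero-padded $Y_{22}$ minus $\hat C$. Applying $\Pi$,
$$\|\Pi(\tilde C_{R(s)}-\hat C)\|\le Mn\oint\|\Pi(J\Phi J')\|\,|dz|.\tag{C.5}$$
By (C.4), it suffices to show that this integral is $\lesssim\omega$.

*Step 3: separate components.* For a component $k$, let $H^{(k)}$ be the principal submatrix of $H$ on the vertices of $k$ together with block 2. Let $\Phi_0$ be block diagonal, with $k$th block equal to the $(k,k)$ block of $(z-H^{(k)})^{-1}$. Then
$$\Phi^{-1}=\Phi_0^{-1}-W,$$
where $W_{xy}=H_{xy}+h_x'\Gamma h_y$ for $x,y$ in different components, and $W_{xy}=0$ otherwise.

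Let $w_k$ be the reciprocal of the distance from $s$ to the spectrum of $H^{(k)}$. That spectrum is symmetric about zero. So on $|z|=s$, the $k$th block of $\Phi_0$ has spectral norm at most
$$w_k(z)=w_k\wedge|{\rm Im}\,z|^{-1}.$$

By interlacing, $H^{(k)}$ has at most three eigenvalues in $[s_0/4,4s_0]$. Over the draw of $s$, therefore, $P(w_k>x)\le M/(nx)$ for all $x>0$. It follows that w.p.a.1
$$\max_kw_k\le\bar w\equiv(|\mathcal B|+1)\log n/n\lesssim\nu/n.$$
Also $E_s(w_k\wedge\bar w)\le M\log n/n$. Thus, for any random $b_k\ge0$ that do not involve $s$,
$$\sum_kw_kb_k\lesssim n^{-1}\sum_kb_k.\tag{C.6}$$
Since $\oint w_k(z)^2|dz|\le Mw_k$, the Cauchy–Schwarz inequality also gives
$$\oint\Big(\sum_kw_k(z)^2b_k\Big)^{1/2}|dz|\lesssim\Big(\sum_kb_k\Big)^{1/2}.\tag{C.7}$$

*Step 4: interactions between components.* Write $w_x=w_k$ for $x\in k$. We claim that
$$\sup_{|z|=s}\sum_{x,y}w_xw_y|W_{xy}(z)|^2\lesssim\omega^2.\tag{C.8}$$
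For $x,y$ in different components, use $\Gamma=z^{-1}(I+\Gamma H_{22})$ to write
$$W_{xy}=H_{xy}+a_x'a_y/z+q_{xy}(z),$$
$$q_{xy}=m_x'\Gamma m_y+m_x'\Gamma a_y+a_x'\Gamma m_y+a_x'\Gamma H_{22}a_y/z.$$
The double sums below run over such pairs.

First, the entries $H_{xy}$ are independent of the weights. By (C.1) and (C.6),
$$\sum w_xw_yH_{xy}^2\lesssim\nu\Big(\sum_xw_x\Big)^2\lesssim\nu^3/n^2.$$

Second, (T4) gives $E|a_x'a_y|^\alpha\le Mn$. Bound the $\ell_2$ norm by the $\ell_\alpha$ norm, and use $(w_xw_y)^{\alpha/2}\le\bar w^{\alpha-1}(w_x+w_y)$. Then (C.6) yields
$$\Big(s^{-2}\sum w_xw_y|a_x'a_y|^2\Big)^{\alpha/2}\lesssim n^{-\alpha}(\nu/n)^{\alpha-1}\cdot n^{-1}\cdot\nu^2n=n^{3-\alpha-\alpha^2}.$$
This is at most $n^{\alpha(4-3\alpha)/2}\le\omega^\alpha$, because $\alpha^2-6\alpha+6\le0$ on $[4/3,2]$.

Third, (C.2) and (C.3) give, on the annulus in (C.3),
$$E(|q_{xy}(z)|^2\mid H_{22})\le M\big(1+\nu/n+\nu^2\|H_{22}\|^2/n^4\big)\lesssim1.$$
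The function $q_{xy}$ is analytic there. By the mean value inequality, the supremum of $|q_{xy}|^2$ over $s_0\le|z|\le2s_0$ is at most a constant times its average over the larger annulus. The supremum therefore obeys the same expectation bound. By (C.6), the contribution of $q$ to (C.8) is $\lesssim\bar w\nu^2/n\lesssim\nu^3/n^2$. This proves (C.8).

Let $\Omega={\rm diag}(w_x(z))$ and $\hat W=\Omega^{1/2}W\Omega^{1/2}$. Write $\Phi_0=\Omega^{1/2}S\Omega^{1/2}$, where $\|S\|_{\rm sp}\le1$. Then
$$\Phi=\Omega^{1/2}(I-S\hat W)^{-1}S\,\Omega^{1/2}.$$
By (C.8), $\sup_z\|\hat W\|\lesssim\omega$, which is $o_P(1)$. Hence $\|\Phi-\Phi_0\|\le2\|\Omega\|_{\rm sp}\|\hat W\|$ w.p.a.1. Moreover $\|J\|_{\rm sp}\le M$ and $\oint(\bar w\wedge|{\rm Im}\,z|^{-1})|dz|\le M\log n$. Therefore
$$\oint\|J(\Phi-\Phi_0)J'\|\,|dz|\lesssim\omega.$$

*Step 5: the separate contributions.* Write $J=J_0+J_1$, with
$$J_0=\begin{pmatrix}I\\H_{21}/z\end{pmatrix},\qquad J_1=\begin{pmatrix}0\\\Gamma H_{22}H_{21}/z\end{pmatrix}.$$
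We bound each part of $\Pi(J\Phi_0J')$, up to logarithmic factors uniform in $z$, by $(\sum_kw_k(z)^2b_k)^{1/2}$ with $\sum_kb_k\lesssim\omega^2$. By (C.7), this will finish the proof.

(a) The terms containing $J_1$ have norm at most $M\|J_1\Phi_0\|$. Take $b_k=n^{-4}\sum_{x\in k}\|H_{22}h_x\|^2$. By (C.2),
$$\sum_kb_k\lesssim\nu(n^2\nu^2+n^3)/n^4=\omega^2.$$

(b) Block 11 of $J_0\Phi_0J_0'$ is $\Phi_0$. Its nonzero row–column entries lie in $\mathcal B$, so $\Pi$ removes them.

(c) Block 21 is $H_{21}\Phi_0/z$. If column $i$ belongs to a one-edge component, the entry at a cell $(t,i)$ is $Y_{ti}(\Phi_0)_{ii}/z$, which $\Pi$ removes. For two-edge components, take $b_k=n^{-2}\sum_{x\in k}\|h_x\|^2$. Then $\sum_kb_k\lesssim(\nu^2/n)(\nu/n)\le\omega^2$. Block 12 is symmetric.

(d) The row–column part of block 22 is
$$z^{-2}\sum_{(t,i)\in\mathcal B}h_i(\Phi_0)_{it}h_t'.$$
Put $d_i^2=\|h_i\|^2+n\nu$. The independent matrices $h_ih_i'/d_i^2$ have norm at most one. By (C.2), their expectations have norm at most $M/\nu$. By (T3), the matrix with columns $h_i/d_i$ therefore has spectral norm $\lesssim1$. Factoring it out, we may take
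$$b_k=n^{-4}\sum_{(t,i)\in k}d_i^2\|h_t\|^2.$$
Since $h_i$ and $h_t$ are independent, $\sum_kb_k\lesssim\nu(n\nu)^2/n^4\le\omega^2$. ■

**Proof of Theorem 4.1.** The bound on $L_2(\tilde R)$ follows from Lemmas C.1 and A.3(iii).

For $L_1$, condition on $G$ and $Y$. Each non-training cell is independently a validation cell with probability $\bar p/(1-p)$. All entries of all the $E_R$ are bounded by $b=\|Y\|+M$. Since $\|Y\|^\alpha\le\sum|Y_{ti}|^\alpha$, we have $b=O_P(n^{2/\alpha})$. The multiplicative Chernoff inequality and a union bound give, w.p.a.1 for all $R$,
$$|(1-G)\circ E_R|_1\le M|\bar G\circ E_R|_1+Mb\log n\le Mne_R+Mb\log n.$$
Take $R=\tilde R$ and divide by $NT$. ■

**Proof of Theorem 4.2.** Fix a small $\delta>0$. Call a $1\times1$ or $2\times2$ submatrix of $Y$ *isolated at level $x$* if the other entries in its rows and columns have Euclidean norm at most $\delta x$. Truncating those entries at $x$ and applying Markov's inequality shows that isolation fails with probability at most $Mnx^{-\alpha}$. This event is independent of the cells in the submatrix.

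*Step 1: singular values.* If $m\to\infty$ and $m=o(n)$, then w.p.a.1
$$\sigma_m\ge c(n^2/m)^{1/\alpha},\tag{C.9}$$
with $c$ independent of the sequence $m$. To see this, choose $x\asymp(n^2/m)^{1/\alpha}$ so that the expected number of entries with $|Y_{ti}|>x$ is asymptotic to $4m$. Since $nx^{-\alpha}\to0$, w.p.a.1 at least $2m$ of them are isolated.

These entries define a $2m\times2m$ submatrix with diagonal entries above $x$ in modulus. Its off-diagonal part has squared norm at most $2m\delta^2x^2$, and hence $(m+1)$th singular value at most $x/2$. Weyl's inequality gives $\sigma_m\ge x/2$.

Conversely, for every $\gamma>0$, w.p.a.1
$$\sigma_R\le n^\gamma(n^2/R)^{1/\alpha}\quad\text{for all }n^{2/3}\le R\le N\wedge T.\tag{C.10}$$
For a single $R$, take $\tau=n^{\gamma/4}(n^2/R)^{1/\alpha}$. Then $|\mathcal B_\tau|=o_P(R)$, so $\sigma_R\le\|Z^\tau\|_{\rm sp}\lesssim\tau$ by Lemma A.3(i), with $\beta<\alpha$ close to $\alpha$. Monotonicity and a finite grid of ranks with ratio $n^{\gamma/4}$ give uniformity.

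*Step 2: small ranks miss the factors.* Fix small $c_1,\epsilon>0$. Put $m_1=\lfloor c_1n^{2-\alpha}\rfloor$ in case (i). In case (ii), put $m_1=\lfloor n^{2/3+\epsilon}\rfloor$, with $\epsilon<4/3-\alpha$. By (C.9), $\sigma_{m_1}\ge Kn$ w.p.a.1, where $K$ can be made as large as we wish.

Use the $\tau$-partition with $\tau=n^{1/\alpha+\epsilon}$. It is small w.p.a.1, and $\|Z^\tau\|_{\rm sp}\lesssim\tau$, which is $o_P(n)$. For $R\le m_1$,
$$A\equiv(\tilde C_R)_{22}=Y_{2\cdot}\tilde C_R^+Y_{\cdot2},$$
so $\|A\|_{\rm sp}\le Mn/K$. The terms of this product that contain $C$ have total rank at most $2R_0$ and norm $O_P(n)$. Hence, uniformly in $R\le m_1$,
$$\|A\|_*\lesssim n+m_1\tau^2/\sigma_{m_1}.$$
By (C.9), this is $\lesssim n^{7/6+2\epsilon}$ in case (i), and $\lesssim n^{4/3+4\epsilon}$ in case (ii). Lemma A.1 gives $L_1(R)\wedge L_2(R)\ge c$ for all $R\le m_1$. This proves (i).

*Step 3: counting triples.* From now on $\alpha<4/3$, and we may assume $R_{\max}>m_1$. Fix $0<\gamma<\epsilon/2$. By (C.9) and (C.10), every $\sigma_R$ with $m_1<R\le R_{\max}$ lies between
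$$x_-=c(n^2/R_{\max})^{1/\alpha}\quad\text{and}\quad x_+=n^\gamma(n^2/m_1)^{1/\alpha}.$$
Here $nx_-^{-\alpha}\to0$ and $n^4x_+^{-3\alpha}\to\infty$.

An *$x$-triple* is a $2\times2$ submatrix with one validation cell, called its corner, and three entries of modulus in $[x,(1+\delta)x]$. Put $\pi=x^{-\alpha}$. Uniformly for $x\in[x_-,x_+]$, the expected number of $x$-triples is $\mu\asymp n^4\pi^3$.

Two triples that can occur together are dependent only if they share three, two or one large entries, or just the corner. The variance of the count is thus at most
$$M(n^4\pi^3+n^5\pi^4+n^6\pi^5+n^6\pi^6)\le M\mu.$$
The expected number of non-isolated triples is at most $M\mu n\pi$. So there are at least $\mu/2$ isolated triples, except with probability $M(\mu^{-1}+n\pi)$. These probabilities sum to $o(1)$ over the grid $x=x_-(5/4)^j\le x_+$. Distinct isolated $x$-triples have distinct corners.

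*Step 4: large ranks make large errors.* Given $m_1<R\le R_{\max}$, choose a grid point with $x\le\sigma_R\le5x/4$. Up to permutations and signs of rows and columns, an isolated $x$-triple is within $M\delta x$ of the matrix in Remark 2. That matrix has singular values $\varphi x$ and $x/\varphi$, where $\varphi=(1+\sqrt5)/2$.

Let $H$ and $\tilde H$ be the symmetric dilations of $Y$ and $\tilde C_R$, as in Lemma C.1. Let $(\lambda,y)$ be one of the four eigenpairs of the dilated $2\times2$ matrix, with the unit vector $y$ padded by zeros. Isolation gives $\|(H-\lambda)y\|\le M\delta x$.

Put $\tilde\lambda=\lambda$ if $|\lambda|=\varphi x$, and $\tilde\lambda=0$ otherwise. The matrices $H$ and $\tilde H$ share an eigenbasis, and $|\lambda|$ is at least $x/3$ away from $\sigma_R$. Comparing coefficients in that basis gives
$$\|(\tilde H-\tilde\lambda)y\|\le M\|(H-\lambda)y\|\le M\delta x,$$
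with absolute constants. The corner entry of $\tilde C_R$ therefore has modulus at least $x/\sqrt5-M\delta x\ge x/3$. Summing over corners and using (C.10),
$$e_R^2\ge cn^4\sigma_R^{2-3\alpha}\ge cn^{4/\alpha-2-2\gamma}R^{3-2/\alpha}\ge cn^{8/(3\alpha)}.\tag{C.11}$$
Since $8/(3\alpha)>2$, this and Step 2 prove the claim about $L_2$.

*Step 5: cross validation rejects the large ranks.* Take $\gamma$ small and $\beta<\alpha$ close to $\alpha$. Since $3-2/\alpha>1$, Lemma A.3(ii) and (C.11) give
$$\sum_{m_1<R\le R_{\max}}\xi_R^2/e_R^2=O_P\big(n^{4/\beta-4/\alpha+2\gamma}\,m_1^{2/\alpha-2}\big)=o_P(1).$$
By (A.1), w.p.a.1 $CV(R)-\|\bar G\circ\varepsilon\|^2\ge cn^{8/(3\alpha)}$ for all $m_1<R\le R_{\max}$. At $R=0$ the same difference is $O_P(n^2)$. Hence $\tilde R\le m_1$ w.p.a.1, and Step 2 gives $L_1(\tilde R)\ge c$. ■
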